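# LONG-CONTEXT STATE ABSTRACTION AND MINIMUM CACHE WIDTH ACROSS ANALYTIC IMPLEMENTATIONS OF A GENERIC ROTARY TRANSFORMER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An internal variable of a Transformer may belong to the language model it computes, or only to one implementation of that model. We show that, at long context, generic queries and keys belong to the model. Fix a standard rotary decoder whose weights avoid a null set and whose vocabulary exceeds its value width by at least three. Call a second causal softmax decoder an implementation if its log probability ratio for one token pair approaches that of the first, uniformly over token prompts, as their length grows. The implementation need not be generic. It may have any depth, width and number of heads, arbitrary real-analytic position-wise blocks, and any algebraic rotary frequencies in $[0,1]$.

We prove that every implementation reproduces every attention score of the first decoder, in a head selected by the two tokens involved, up to a lag-independent term and an error that vanishes with context length. The first decoder's queries and keys are therefore asymptotically linear functions of the implementation's, with maps depending only on the current token. Under explicit inequalities on the layer widths, these maps give an executable state for the first decoder, and we determine the minimum cache width over all implementations. With tokens stored separately and entries decoded position by position, it is exactly $(L-1)\min\{d,d_{\mathrm{KV}}\}$ reals per token, for depth $L$, residual width $d$ and per-layer cache width $d_{\mathrm{KV}}$. Compact families of decoders satisfy finite-length, finite-error versions with non-effective constants.

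## 1 INTRODUCTION

Explanations of a language model are usually stated in the internal variables of one network. Another network could make the same predictions with more layers, different feed-forward blocks, or heads that cancel one another. Similar models are conjectured to share representations (Huh et al., 2024), while even small networks admit competing mechanistic explanations (Méloux et al., 2025). We ask which internal variables every Transformer implementation of a given model must compute, and how many it must store.

Anonymous (2027) constructs a minimal executable state for a decoder with fixed weights. Its lower bounds use internal interventions and open sets of activations, and that paper notes that they need not transfer to native generation or prompt-reachable states. Alvarez (2026) determines the continuation state of one attention head with an open set of queries. Haris & Onak (2025) give worst-case space bounds for computing attention. These results prescribe the attention computation, so they leave open whether another network could avoid it. Classical realization theory compares all systems with the same behavior (Kalman, 1963; Sussmann, 1977), and we seek a comparison of that kind.

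Identifiability results are the closest earlier work. Roeder et al. (2021) identify the final representation up to a linear map. Konda (2026) proves that a generic LLaMA-style decoder is determined by its exact function on soft tokens. In the sublayer version of that result, the second decoder may have more heads or neurons, but it shares the depth, residual width, frequencies and block form of the first. Chen et al. (2026) numerically extract a decoder of known architecture from discrete tokens. They use a repeated token as a background at which attention becomes simple, and we use the same base point. Here the inputs are discrete, agreement is only asymptotic, and the second decoder has no prescribed size or block form. Weights cannot be compared in that generality, so we compare activations.

Our method passes to a continuum limit of causal attention (Castin et al., 2024; Furuya et al., 2025) that also records rotary phase. A change to an earlier token reaches the output directly, through that token's cache entry, and indirectly, through all later entries. The difficulty is that an arbitrary implementation might trade one route against the other. We separate them by continuing the lag to complex values. Direct terms at the top frequency grow like $\exp(Ce^{|\operatorname{Im}x|})$. Indirect terms are convolutions, and grow at most like $\exp(Ce^{|\operatorname{Im}x|/2})$. Those direct terms must therefore agree on their own.

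The main theorem says that every analytic implementation of a regular decoder contains its scores, queries and keys in the long-context limit (Theorem 5). Regularity holds for almost all standard weights (Proposition 2). Under the stated width inequalities, we obtain an executable abstraction between the two networks (Corollary 6) and the exact minimum cache width (Theorem 7). Theorem 8 treats finite length and nonzero error for compact families. We make no claim about short prompts.

## 2 Model, implementations, and regularity

### 2.1 Analytic decoders

Fix a finite vocabulary $\mathcal V$ and use exact real arithmetic. An *analytic decoder* $\mathfrak M$ has a finite set $\mathcal H$ of heads arranged in layers. Head $h$ has value width $s_h$ and algebraic frequencies $\omega_{h,1},\dots,\omega_{h,m_h}\in[0,1]$. Frequencies may repeat, and frequency zero denotes an unrotated coordinate.

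The head outputs at one position form a vector $y\in Y=\bigoplus_h\mathbb R^{s_h}$. For each token $a$ there are real-analytic maps

$$Q_h(a,\cdot),\,K_h(a,\cdot):Y\to\mathbb C^{m_h},\qquad V_h(a,\cdot):Y\to\mathbb R^{s_h},\qquad F(a,\cdot):Y\to\mathbb R .$$

The first three depend only on heads in layers below $h$. The rotary score at lag $j$ (Su et al., 2024) is $S_h(q,k;j)=\operatorname{Re}\sum_\nu e^{ij\omega_{h,\nu}}q_\nu\bar k_\nu$. On a prompt $w=w_1\cdots w_T$,

$$y_{h,t}=\frac{\sum_{r\le t}e^{S_h(Q_{h,t},K_{h,r};\,t-r)}\,V_{h,r}}{\sum_{r\le t}e^{S_h(Q_{h,t},K_{h,r};\,t-r)}},\qquad f(w)=F(w_T,y_T),\tag{1}$$

where $Q_{h,t}=Q_h(w_t,y_t)$, and likewise for keys and values. We write $Q(w)$, $K(w)$ and $y(w)$ for the stacked vectors at the last position.

A residual stream is a function of the token and the lower head outputs. Thus (1) covers sequential and parallel blocks, normalization with a positive stabilizer, analytic activations, and shared or latent caches.

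A *standard decoder* is a pre-RMSNorm decoder with the following data:

- a positive stabilizer, residual width $d\ge2$, and $L$ layers with SwiGLU or GELU feed-forward blocks;
- $H$ query heads per layer in $G$ cache groups, with real key width $2m$ and value width $s\le d$;
- frequencies $B^{-(\nu-1)/m}$, $1\le\nu\le m$, for a rational $B>1$;
- tied or untied embeddings, with $|\mathcal V|\ge s+3$.

Its output $f$ is the log probability ratio of one fixed token pair. Put $d_{\mathrm{KV}}=G(2m+s)$.

### 2.2 Implementations and regular decoders

An analytic decoder $\mathfrak M'$ on the same vocabulary *implements* $\mathfrak M$ if

$$\liminf_{T\to\infty}\ \max_{w\in\mathcal V^T}|f(w)-f'(w)|=0.\tag{2}$$

Equality of next-token probabilities is a special case.

Let $\Omega$ consist of $1$ and all positive frequencies of the two decoders. The *spectrum* of a score is the vector $z_h(q,k)\in\mathbb C^\Omega$ with coordinates

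$$z_h(q,k)_\omega=\sum_{\nu:\,\omega_{h,\nu}=\omega}q_\nu\bar k_\nu .\tag{3}$$

It determines the score at every lag, apart from the lag-independent contribution of unrotated coordinates.

For a background token $o$, let $y^o$ be the activation on the one-token prompt $o$, so that $y^o_h=V_h(o,y^o)$. Define

$$q_h(a)=Q_h(a,y^o),\quad k_h(a)=K_h(a,y^o),\quad v_h(a)=V_h(a,y^o)-y^o_h,\quad \lambda_h(a)=\nabla_{y_h}F(a,y^o).$$

**Assumption 1** (Regular decoder). *All heads of $\mathfrak M$ use one list of distinct positive frequencies that contains $1$. There are two distinct tokens $o_1,o_2$ such that, for each background $o\in\{o_1,o_2\}$:*

- *(R1) No coordinate of any $q_h(a)$ or $k_h(a)$ vanishes, and $\lambda_h(a)\cdot v_h(b)\ne0$ whenever $b\ne o$.*
- *(R2) The spectra $z_h(q_h(a),k_h(b))$, for $(h,a,b)\in\mathcal H\times\mathcal V^2$, are pairwise distinct.*
- *(R3) Each of $\{\lambda_h(a)\}_a$ and $\{v_h(b)\}_b$ spans $\mathbb R^{s_h}$.*

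**Proposition 2** (Generic regularity). *For each standard shape, Assumption 1 holds outside a closed Lebesgue-null set of weights.*

Appendix A gives the proof. The assumption is never imposed on $\mathfrak M'$.

## 3 Constructing the long-context state

Let $\mathbb T$ be the closure of the line $\iota(x)=(e^{i\omega x})_{\omega\in\Omega}$, $x\in\mathbb R$. It is a torus, which we write additively, with Haar probability measure $d\theta$. Scores extend continuously from lags $\iota(j)$ to phases $\theta\in\mathbb T$.

A *profile* is a measurable map $p=(p_b)_{b\in\mathcal V}$ from $(0,1]\times\mathbb T$ to probability vectors on $\mathcal V$. It records token frequencies by relative time and rotary phase. We identify $p$ with the measure $p_b\,d\sigma\,d\theta$ and give the set $\Pi$ of profiles the weak topology. A prompt has empirical measure $\mu_w=T^{-1}\sum_r\delta_{(w_r,\;r/T,\;\iota(r-T))}$.

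Define $y^p(a,\tau,\psi)$, layer by layer, by

$$y_h^p(a,\tau,\psi)=\frac{\int_0^\tau\!\int_{\mathbb T}\sum_b p_b(\sigma,\theta)\,e^{S_h(Q_h,K_h;\,\psi-\theta)}\,V_h\;d\theta\,d\sigma}{\int_0^\tau\!\int_{\mathbb T}\sum_b p_b(\sigma,\theta)\,e^{S_h(Q_h,K_h;\,\psi-\theta)}\;d\theta\,d\sigma}.\tag{4}$$

Here $Q_h$ is evaluated at $(a,y^p(a,\tau,\psi))$, and $K_h,V_h$ at $(b,y^p(b,\sigma,\theta))$. A superscript $a,p$ denotes evaluation at token $a$ and $(\tau,\psi)=(1,0)$, as in $y^{a,p}$ or $Q_h^{a,p}$.

**Lemma 3** (Long-context limit).

*(a) Every sequence of prompts with lengths tending to infinity has a subsequence whose empirical measures converge to a profile. Every profile is such a limit, along any prescribed lengths tending to infinity and with any prescribed last token.*

*(b) If $\mu_w\to p$ and the prompts end in $a$, then $y(w)\to y^{a,p}$. If $p_n\to p$, then $y^{p_n}\to y^p$ uniformly on $\tau\ge\delta$, for each $\delta>0$. Both statements persist if the decoder's maps vary along the sequence and converge locally uniformly.*

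*(c) We have $y^p(a,\tau,\psi)=y^{a,\tilde p}$, where $\tilde p(\sigma,\theta)=p(\tau\sigma,\theta+\psi)$.*

Appendix B proves the lemma. It follows that (2) holds if and only if $F^{a,p}=F'^{\,a,p}$ for all $a$ and $p$.

## 4 Identification across implementations

### 4.1 Cancellation of direct influence

Write $N_h(q)$ and $Z_h(q)$ for the numerator and denominator in (4) with a free query $q$. Let $\mathsf A$ be the Jacobian of $y\mapsto\big((N_h/Z_h)(Q_h(a,y))\big)_h$ at the actual activation. It is nilpotent because heads read only lower layers. Set

$$c_h=\big[(\mathsf I-\mathsf A)^{-\mathsf T}\nabla_yF\big]_h\big/Z_h(Q_h).$$

The *direct influence* of a cache entry through head $h$ is

$$I_h(a,p;b,p';\theta)=c_h^{a,p}\cdot\big(V_h^{b,p'}-y_h^{a,p}\big)\,\exp S_h\big(Q_h^{a,p},K_h^{b,p'};\theta\big).\tag{5}$$

This is the derivative of the output when that head, at the last position, reads additional mass of the entry. The entry may come from a context $p'$ unrelated to the query's context $p$.

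For a background $o$, let $\mathcal H_o(a,b)$ be the set of heads for which $z_h(q_h(a),k_h(b))$ has a nonzero coordinate at frequency $1$.

**Proposition 4** (Cancellation). *Suppose an analytic decoder satisfies $F^{a,p}=0$ for all $a$ and $p$. Then, for all tokens $o,a,b$, all profiles $p,p'$ and all $\theta\in\mathbb T$,*

$$\sum_{h\in\mathcal H_o(a,b)}I_h(a,p;b,p';\theta)=\sum_{h\in\mathcal H_o(a,o)}I_h(a,p;o,p';\theta).\tag{6}$$

*Proof sketch.* Replace an infinitesimal mass of $o$ by $b$ at one time and phase. Expand the response about the constant profile, in a direction that is a trigonometric polynomial in phase. At every order, the terms in (6) grow faster at complex lags than all other terms, so a theorem of Borel separates them. Analytic continuation gives (6) for a query and an entry from one context. Compressing the entry's context into a vanishing initial interval makes the two contexts independent (Appendix C). □

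### 4.2 Scores, queries, and keys

**Theorem 5** (Every implementation contains the scores). *Let $\mathfrak M$ be regular, and let $\mathfrak M'$ be any analytic decoder that implements it.*

*(i) For each token pair $(a,b)$ there is an injection $h\mapsto h'$ from $\mathcal H$ to $\mathcal H'$ such that*

$$z_h\big(Q_h(u),K_h(u')\big)-z_{h'}\big(Q'_{h'}(u),K'_{h'}(u')\big)\longrightarrow0\tag{7}$$

*as $\min\{|u|,|u'|\}\to\infty$, uniformly over prompts $u$ ending in $a$ and $u'$ ending in $b$. The direct influence of $h'$ for this token pair is nonzero on a dense open subset of $\Pi^2$.*

*(ii) For each token $a$ there are linear maps $\Lambda^Q_a,\Lambda^K_a$ such that*

$$Q(w)-\Lambda^Q_aQ'(w)\longrightarrow0,\qquad K(w)-\Lambda^K_aK'(w)\longrightarrow0\tag{8}$$

*as $|w|\to\infty$, uniformly over prompts ending in $a$.*

*Proof sketch.* Run both decoders side by side with output $F-F'$, and apply Proposition 4. Exponentials with distinct spectra are linearly independent in $\theta$, so (6) cancels separately for each spectrum. Regularity leaves only heads of $\mathfrak M'$ to cancel a head of $\mathfrak M$. Fixing one context in the resulting bilinear identity gives a linear identity in the other (Appendix D). □

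Taking $u'$ to be a prefix of $u$ compares the scores actually computed on $u$. If $\mathfrak M'$ has no unrotated coordinates, these scores agree up to a vanishing error. The influence statement shows that the matching head is used by the implementation. The dependence of $h'$ on the tokens cannot be removed (Appendix G).

### 4.3 An executable abstraction

**Corollary 6** (State translation). *Fix a standard shape with $2m(H+G)\ge d$. For almost all weights, the following holds for every analytic implementation.*

*The normalized residual entering each attention layer of $\mathfrak M$ equals a linear function of $(Q'(w),K'(w))$, up to an error that vanishes uniformly as $|w|\to\infty$. The linear map depends only on the layer and the last token. If $2mG\ge d$, then $K'(w)$ alone suffices.*

*Apply these maps at every position of $w$, followed by the key and value maps of $\mathfrak M$, to obtain a cache $\Phi(w)$. Let $f_{\Phi(w)}(v)$ be the output of $\mathfrak M$ on a nonempty continuation $v$ from that cache. Then*

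$$\max_{|w|=T}\ \sup_v\,\big|f_{\Phi(w)}(v)-f(wv)\big|\longrightarrow0\qquad(T\to\infty).\tag{9}$$

Appendix D gives the proof. The supremum includes continuations of every length. For ordinary multi-head attention, where $2mG=d$, the keys of any implementation together with the token labels thus suffice to continue decoding with $\mathfrak M$.

## 5 Minimum state over all implementations

An analytic decoder *admits cache width $W$* if, for each token $a$, there are a continuous encoder $\mathrm{enc}_a:Y\to\mathbb R^W$ and an arbitrary map $\mathrm{dec}_a$ such that

$$\big(K_h(a,y),V_h(a,y)\big)_h=\mathrm{dec}_a\big(\mathrm{enc}_a(y)\big).\tag{10}$$

We require (10) only on the closure of the set of activations of prompts ending in $a$. Tokens are discrete metadata. The definition permits nonlinear latent caches and sharing across layers. It excludes recomputing an entry by attending over other positions, which is a different resource (Qasim et al., 2026).

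**Theorem 7** (Minimum cache width). *Fix a standard shape with $Hs\ge\min\{d,d_{\mathrm{KV}}\}$. For almost all weights, the least number of heads in an analytic implementation is $LH$, and the least cache width admitted by an analytic implementation is*

$$D=(L-1)\min\{d,d_{\mathrm{KV}}\}.\tag{11}$$

*Proof sketch.* Identity (6) compares the entries of two tokens in one context. It shows that the implementation's entries for $o_1$ and $o_2$ jointly determine those of $\mathfrak M$, values included. The latter pair has $2D$ degrees of freedom as the profile varies, so invariance of domain gives $2W\ge2D$. The original decoder attains the bound because its first-layer entries depend only on the token (Appendix E). □

For $L=40$, $d=5120$, $H=32$, $G=8$ and $2m=s=128$, the native cache has 81,920 reals per token. For generic weights of this shape, no analytic implementation uses fewer than 79,872, whatever its parameter count.

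## 6 Stability at finite length

A *compact family* consists of analytic decoders indexed by a compact metric space, with common heads, layers, widths and frequencies, and with maps jointly continuous in the index and $y$. A fixed analytic architecture with weights in a closed ball is an example.

**Theorem 8** (Finite length and finite error). *Fix a regular $\mathfrak M$ and a compact family.*

*(i) For every $\delta>0$ there are $\varepsilon>0$ and $T_0$ with the following property. If a member has $\max_{|w|=T}|f(w)-f'(w)|\le\varepsilon$ at one length $T\ge T_0$, then there are token-dependent linear maps for which both errors in (8) are at most $\delta$ on every prompt of length at least $T_0$.*

*(ii) Suppose $\mathfrak M$ satisfies the conclusion of Theorem 7, and each member has fewer than $LH$ heads or admits a cache width below $D$. Then there are $\varepsilon>0$ and $T_0$ such that every member has error above $\varepsilon$ on some prompt of every length $T\ge T_0$.*

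The proof uses compactness and gives no numerical constants (Appendix F).

## 7 Scope, Limitations, and Conclusion

At long context, the behavior of a regular rotary decoder forces every analytic implementation to compute and use its attention scores. For generic standard decoders satisfying the width inequalities, this yields an executable abstraction and an exact minimum cache width. The hypothesis involves only token prompts and one probability ratio.

That hypothesis ranges over all prompts of a given length, including artificial ones. The conclusions are asymptotic even when the outputs agree exactly, and we do not know whether exact agreement forces (7) to be an equality on short prompts. We do not prove that the two decoders respond alike to finite internal interventions. The model excludes sliding windows, length-dependent score scaling, absolute position embeddings and non-analytic blocks. We have not tested Assumption 1 on trained checkpoints.

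## AI USE STATEMENT

The results and text were produced by a language model. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendices A–G contain the proofs and examples. The paper reports no experiments.

## A PROOF OF GENERIC REGULARITY

The standard frequencies are distinct and algebraic, and the first is $1$. Fix any two tokens $o_1,o_2$. Conditions (R1)–(R3) require finitely many real-analytic functions of the weights to be nonzero; for a spanning condition, use the sum of squared maximal minors. A nonzero analytic function has a closed null zero set. As in Nikolaou et al. (2025), it therefore suffices to give one witness for each function separately.

Set all gains to one and all biases and feed-forward outputs to zero. Give every head the output matrix $\eta O$. At $\eta=0$, the residual of token $a$ equals its embedding $e_a$ in every layer. Write $\mathsf N(x)=x/\sqrt{\|x\|^2/d+\epsilon}$ and $\varphi(x)=u\cdot\mathsf N(x)$, where $u\ne0$ is the difference of the two unembedding vectors. As $\eta\to0$,

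$$q_h(a)\to W_{Q,h}\mathsf N(e_a),\qquad k_h(b)\to W_{K,h}\mathsf N(e_b),$$

$$v_h(b)\to W_{V,h}\big(\mathsf N(e_b)-\mathsf N(e_o)\big),\qquad \eta^{-1}\lambda_h(a)\to O^{\mathsf T}\nabla\varphi(e_a).$$

It suffices to satisfy each condition for these limits and then take a small $\eta\ne0$.

For (R1), choose pairwise nonparallel embeddings. Any specified query or key coordinate can be made nonzero. The map $\mathsf N$ is a diffeomorphism onto an open ball, so $\nabla\varphi(e_a)$ and $\mathsf N(e_b)-\mathsf N(e_o)$ are nonzero. A rank-one choice of $OW_{V,h}$ makes their pairing nonzero.

For (R2), take two different triples $(h,a,b)$ and $(\tilde h,\tilde a,\tilde b)$. We make the second spectrum zero and the first nonzero. If $h\ne\tilde h$, set $W_{Q,\tilde h}=0$. If $h=\tilde h$ and $a\ne\tilde a$, choose $W_{Q,h}$ to annihilate $e_{\tilde a}$ but not $e_a$. In the remaining case do the same with $W_{K,h}$.

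For (R3), choose $s$ tokens other than $o$ and the two output tokens. Their embeddings are free even in the tied case. Since $\mathsf N$ has open image, the $s$ differences $\mathsf N(e_b)-\mathsf N(e_o)$ can be made independent. The gradient $\nabla\varphi(x)$ is a positive multiple of $u-(u\cdot x)x/(\|x\|^2+d\epsilon)$. These vectors span $\mathbb R^d$, so $s$ gradients can also be made independent. Choose $W_{V,h}$, respectively $O^{\mathsf T}$, injective on the resulting span. □

## B PROOF OF THE LONG-CONTEXT LIMIT

A head output is a convex combination of values. By induction over layers, all activations of all prompts and profiles lie in one compact set. Scores are therefore bounded, and the denominator in (4) lies between two fixed positive multiples of $\tau$. Dominated convergence shows that $y^p$ is continuous on $(0,1]\times\mathbb T$.

*Proof of Lemma 3.* (a) A nontrivial character of $\mathbb T$ restricts to $e^{i\kappa x}$ on the line $\iota$, with $\kappa\ne0$ algebraic. Since $\pi$ is transcendental, $\kappa\notin2\pi\mathbb Z$. By Weyl's criterion, the points $(r/T,\iota(r-T))$ equidistribute for $d\sigma\,d\theta$. Every weak limit of the measures $\mu_w$ has this marginal and is therefore a profile. Convergent subsequences exist by compactness.

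For a continuous profile $p$, draw the tokens $w_r$ independently from $p(r/T,\iota(r-T))$. The integral of a continuous test function against $\mu_w$ has the required limiting mean and variance $O(1/T)$. Hence the distance from $p$ to $\{\mu_w:|w|=T\}$ tends to zero in a metric for weak convergence. Continuous profiles are dense, so this holds for every profile. Changing the last token does not change the limit.

(b) We prove by induction over layers that, for each $\delta>0$,

$$\max_{t\ge\delta T}\big\|y_{h,t}-y_h^p(w_t,t/T,\iota(t-T))\big\|\to0 .$$

After division by $T$, the sums in (1) are integrals against $\mu_w$ over $\sigma\le t/T$. The region $\sigma<\delta'$ contributes $O(\delta')$. On its complement, the induction hypothesis lets us replace queries, keys and values by their limits, with uniformly vanishing error.

The resulting integrands, indexed by $(a,\tau,\psi)$ with $\tau\ge\delta$, are bounded and equicontinuous. The limiting time marginal is Lebesgue measure, so the time cutoffs can be replaced by Lipschitz cutoffs with uniformly small error. Weak convergence then gives uniform convergence of the integrals. Let $\delta'\to0$ and divide by the denominators, which are bounded below.

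The same argument applies to $p_n\to p$ and to locally uniformly convergent maps. It also applies to the query derivatives of $N_h$ and $Z_h$, so $c_h^{a,p}$ is continuous in $p$.

(c) Rescale time and translate phase in (4). The factor $\tau$ cancels. □

Let $p^o$ be the constant profile of token $o$.

**Lemma 9** (Analytic dependence). *Let $p_\alpha$ be profiles depending affinely on $\alpha$ in a compact convex subset of $\mathbb R^n$, all equal to $p^o$ for $\sigma\le\delta$. Then $y^{p_\alpha}$, $Z_h(Q_h)^{-1}$, $\mathsf A$ and $c_h$ are real analytic in $\alpha$, up to the boundary, with values in the continuous functions on $[\delta,1]\times\mathbb T$.*

*Proof.* For $\tau\le\delta$ the activations equal $y^o$. For $\tau\ge\delta$, induct over layers, treating real and imaginary parts as separate coordinates. Each real-analytic map extends holomorphically near the compact set of activations. Composition, integration against bounded densities, and division by functions bounded away from zero preserve holomorphic dependence on $\alpha$ near the parameter set. □

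Call a profile *tame* if it equals $p^o$ on an initial time interval and each $p_b$ is a finite sum of characters of $\mathbb T$ with coefficients continuous in time. Tame profiles form a convex set containing $p^o$. They are dense in $\Pi$: convolve in phase with a Fejér kernel, mollify in time, and interpolate to $p^o$ near time zero.

## C PROOF OF CANCELLATION

### C.1 Growth at complex lags

Let $\chi_\omega$ be the coordinate characters of $\mathbb T$, and put $E_z(\theta)=\exp\operatorname{Re}\sum_\omega z_\omega\chi_\omega(\theta)$. The exponential of a score with spectrum $z$ is $E_z$ times a positive factor independent of phase.

We use two algebras of continuous functions $g(\tau,\psi)$, with $\tau$ in a compact interval. The algebra $\mathcal T$ consists of finite sums of characters in $\psi$ with continuous coefficients. The algebra $\mathcal G_\rho$ consists of those $g$ for which $x\mapsto g(\tau,\psi+\iota(x))$ extends to an entire function bounded by $\exp(Ce^{\rho|\operatorname{Im}x|})$, uniformly in $(\tau,\psi)$. Then $\mathcal T\subset\mathcal G_\rho$ for all $\rho>0$, and every $E_z$ lies in $\mathcal G_1$.

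Fix $\rho\in[1/2,1)$ at least as large as every frequency other than $1$. Then $E_z\in\mathcal G_\rho$ whenever $z_1=0$.

We use Borel's theorem in the following form (Yang & Yi, 2003, Theorem 1.51), where $\mathrm T(r,\cdot)$ is the Nevanlinna characteristic.

*Let $f_j,g_j$ be finitely many entire functions with $\sum_jf_je^{g_j}=0$. Suppose that, for all $j$ and all $k\ne l$, the difference $g_k-g_l$ is nonconstant and $\mathrm T(r,f_j)=o(\mathrm T(r,e^{g_k-g_l}))$ as $r\to\infty$. Then every $f_j$ vanishes identically.*

**Lemma 10** (Separation by growth).

*(a) The functions $E_z$, for distinct $z$, are linearly independent.*

*(b) Suppose $\sum_{z:\,z_1\ne0}t_zE_z+g=0$ on $\mathbb T$, where the sum is finite, $t_z\in\mathcal T$ and $g\in\mathcal G_\rho$. Then $g=0$.*

*(c) Convolution in phase with $E_z$ maps $\mathcal T$ into $\mathcal T$, and $\mathcal G_1$ into $\mathcal G_{1/2}$.*

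*Proof.* (a) Restrict to the line $\iota$. Distinct spectra give exponents with nonconstant differences, so Borel's theorem applies with constant coefficients.

(b) Restrict to the line and group terms by $\beta=z_1$. This gives $\sum_\beta f_\beta e^{g_\beta}=0$, where $g_\beta(x)=(\beta e^{ix}+\bar\beta e^{-ix})/2$ and $f_0=g$. Each $f_\beta$ comes from $\mathcal G_\rho$, so $\mathrm T(r,f_\beta)=O(e^{\rho r})$.

For $\beta\ne\beta'$, the function $g_\beta-g_{\beta'}$ is a positive multiple of a real translate of $\cos x$. Its real part reaches at least $ce^r$ on $|x|\le r$ for large $r$. For an entire function with maximum modulus $M(r)$, the standard bound $\log M(r)\le(2r+1)\mathrm T(r+1)$ holds. Hence $\mathrm T(r,e^{g_\beta-g_{\beta'}})\ge c'e^r/r$. Borel's theorem gives $g=0$ on the line, which is dense in $\mathbb T$.

(c) Convolution multiplies each character by a constant. For $g\in\mathcal G_1$ and real $x$, invariance of Haar measure gives

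$$(E_z*g)(\psi+\iota(x))=\int_{\mathbb T}E_z\big(\psi-\theta+\iota(x/2)\big)\,g\big(\theta+\iota(x/2)\big)\,d\theta .$$

The right side extends to an entire function bounded by $\exp(Ce^{|\operatorname{Im}x|/2})$. □

### C.2 The response to one substitution

For a query at $(a,\tau,\psi)$ and an entry at $(e,\sigma,\theta)$, where $e$ is a token, set

$$J_h(e,\sigma,\theta)=\exp S_h(Q_h,K_h;\psi-\theta)\,\big(V_h-y_h(a,\tau,\psi)\big).$$

Equation (4) says that $\int_0^\tau\!\int\sum_ep_eJ_h=0$. Let $\partial J_h$ denote the derivative with respect to the entry's activation $y(e,\sigma,\theta)$, which enters through $K_h$ and $V_h$.

Let $p=p^o$ for $\sigma\le\delta$, and fix $\sigma_0\in(\delta,1)$ and $\theta_0\in\mathbb T$. Define $\dot y=0$ for $\tau<\sigma_0$. For $\tau\ge\sigma_0$, define it by the triangular system

$$\dot y_h=(\mathsf A\dot y)_h+B_h/Z_h(Q_h),\tag{12}$$

$$B_h=J_h(b,\sigma_0,\theta_0)-J_h(o,\sigma_0,\theta_0)+\int_{\sigma_0}^\tau\!\int_{\mathbb T}\sum_ep_e\,\partial J_h\,\dot y(e,\sigma,\theta)\,d\theta\,d\sigma .\tag{13}$$

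By induction over layers, $\dot y$ is bounded and jointly continuous in $(\tau,\psi,\sigma_0,\theta_0)$ on $\tau\ge\sigma_0$.

Move mass $\varepsilon\phi$ from $p_o$ to $p_b$, where $\phi\ge0$ is continuous and supported in $(\delta,1)\times\mathbb T$. If $p_o$ is bounded away from zero, this gives a profile for small $\varepsilon\ge0$. Lemma 9 permits differentiation of (4) at $\varepsilon=0$. By linearity and Fubini's theorem, the derivative of $y$ is $\int\phi(\sigma_0,\theta_0)\,\dot y\;d\theta_0\,d\sigma_0$. The derivative of the output is the corresponding integral of $\nabla_yF\cdot\dot y=\sum_hc_h\cdot B_h$.

Under the hypothesis of Proposition 4, the output vanishes at every $(\tau,\psi)$ by Lemma 3(c). Since $\phi$ is arbitrary,

$$\sum_hc_h\cdot B_h=0\qquad\text{at }\tau=1,\text{ for all }\psi,\sigma_0,\theta_0.\tag{14}$$

### C.3 Separating the direct terms

Take a tame $p$ and any $\sigma_0\in(0,1)$, decreasing $\delta$ so that $\delta<\sigma_0$. Put $p_\alpha=(1-\alpha)p^o+\alpha p$. Identity (14) holds for $0\le\alpha<1$. All its ingredients are analytic on $[0,1]$, by Lemma 9 and the triangular form of (12)–(13). We examine their Taylor coefficients at $\alpha=0$, where every activation equals $y^o$.

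*Step 1: the coefficients of $y$, $Z_h(Q_h)^{-1}$, $\mathsf A$ and $c_h$ lie in $\mathcal T$.* Suppose this holds for $y$ below the layer of $h$. The coefficients of $Q_h,K_h,V_h$ are polynomials in those coefficients, so they lie in $\mathcal T$. Every character factors as $\chi(\psi-\theta)=\chi(\psi)\overline{\chi(\theta)}$. Each coefficient of an integrand in (4) is therefore a finite sum of terms

$$u(\tau,\psi)\,E_z(\psi-\theta)\,\tilde u(\sigma,\theta),\qquad u,\tilde u\in\mathcal T,\tag{15}$$

where $z=z_h(q_h(a),k_h(e))$ and $e$ is the entry's token. By Lemma 10(c), the integrals lie in $\mathcal T$. The constant coefficient of the denominator is a positive multiple of $\tau$, independent of $\psi$, so division preserves the property. This completes the induction for $y$.

The same expansion treats query derivatives, and hence $\mathsf A$ and $c_h$. It also shows that the coefficients of $J_h$ and $p_e\,\partial J_h$ are finite sums of the form (15).

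*Step 2: the coefficients of $\dot y$ lie in $\mathcal G_1$, and those of the integral in (13) lie in $\mathcal G_{1/2}$.* The integral for head $h$ involves $\dot y$ only in lower layers. By induction, its coefficients are finite sums of terms

$$u(\tau,\psi)\int_{\sigma_0}^\tau(E_z*g)(\sigma,\psi)\,d\sigma,\qquad u\in\mathcal T,\ g\in\mathcal G_1.$$

These lie in $\mathcal G_{1/2}$ by Lemma 10(c). The first two terms of (13) have coefficients in $\mathcal G_1$ by (15). Equation (12) completes the induction.

*Step 3: separation.* At $\tau=1$, put

$$\Delta_\alpha(\psi)=\sum_{h\in\mathcal H_o(a,b)}c_h\cdot J_h(b,\sigma_0,\theta_0)-\sum_{h\in\mathcal H_o(a,o)}c_h\cdot J_h(o,\sigma_0,\theta_0).\tag{16}$$

Each Taylor coefficient of $\Delta_\alpha$ has the form $\sum_{z_1\ne0}t_z(\psi)E_z(\psi-\theta_0)$ with $t_z\in\mathcal T$. The rest of (14) consists of direct terms with $z_1=0$ and of integral terms, so its coefficients lie in $\mathcal G_\rho$.

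After translation by $\theta_0$, Lemma 10(b) shows that every Taylor coefficient of $\Delta_\alpha$ vanishes. Analyticity gives $\Delta_1=0$. By density of tame profiles and the continuity proved in Appendix B, expression (16) vanishes at $\psi=0$ for every profile, every $\sigma_0\in(0,1)$ and every $\theta_0$.

### C.4 Making the contexts independent

Given $p,p'$ and $\theta$, define

$$p_\eta(\sigma,\vartheta)=\begin{cases}p'(\sigma/\eta,\ \vartheta+\theta),&\sigma\le\eta,\\ p(\sigma,\vartheta),&\sigma>\eta.\end{cases}$$

Apply the vanishing of (16) to $p_\eta$, with $\sigma_0=\eta$ and $\theta_0=-\theta$. By Lemma 3(c), the two entries have activations exactly $y^{b,p'}$ and $y^{o,p'}$, for every $\eta$. Their phase relative to the query is $\theta$. As $\eta\to0$ we have $p_\eta\to p$, so the query's $Q_h,y_h,c_h$ converge to $Q_h^{a,p},y_h^{a,p},c_h^{a,p}$. The limiting identity is (6). □

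## D PROOF OF IDENTIFICATION AND EXECUTION

*Proof of Theorem 5.* Fix $a,b$ and choose $o\in\{o_1,o_2\}$ different from $b$. The decoder with heads $\mathcal H\sqcup\mathcal H'$ and output $F-F'$ satisfies the hypothesis of Proposition 4. Write its identity (6) as

$$\sum_j\gamma_j(p,p')\,E_{z_j(p,p')}(\theta)=0 .\tag{17}$$

Each index $j$ consists of a head and one of the entry tokens $b,o$. The coefficient $\gamma_j$ includes the sign and the exponential of the unrotated part of the score.

The functions $\gamma_j$ and $z_j$ are continuous on $\Pi^2$ and analytic along segments between tame pairs. Any such function that is not identically zero is nonzero on a dense open set. To see this, choose a tame pair at which it is nonzero and join it to any other tame pair. The zeros on that segment are isolated, and tame pairs are dense.

Put two indices in the same *class* if their spectra agree on all of $\Pi^2$. On a dense open set, different classes have different spectra. Lemma 10(a) applies at those points, and continuity gives

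$$\sum_{j\in C}\gamma_j(p,p')=0\qquad\text{for every class }C\text{ and all }p,p'.\tag{18}$$

For $h\in\mathcal H$, the index $(h,b)$ occurs in (17) by (R1). By (R2), its class $C$ contains no other index from $\mathfrak M$. Evaluate (18) at $p=p'=p^o$. There $\mathsf A=0$, so $\gamma_{(h,b)}$ is a positive multiple of $\lambda_h(a)\cdot v_h(b)$, which is nonzero. Every coefficient with entry token $o$ vanishes, because that value equals the head output.

Hence $C$ contains an index $(h',b)$ with $h'\in\mathcal H'$ and a nonzero coefficient at this point. That coefficient is then nonzero on a dense open set, which proves the influence statement. Different heads $h$ have different classes, so $h\mapsto h'$ is injective.

Membership in one class means that, for each frequency $\omega$ of $\mathfrak M$ and all $p,p'$,

$$Q^{a,p}_{h,\omega}\,\overline{K^{b,p'}_{h,\omega}}=\sum_{\nu:\,\omega_{h',\nu}=\omega}Q'^{\,a,p}_{h',\nu}\,\overline{K'^{\,b,p'}_{h',\nu}},\tag{19}$$

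and that the corresponding sum vanishes at every other positive frequency.

Set $p'=p^o$ in (19) and divide by $\overline{k_{h,\omega}(b)}$, which is nonzero by (R1). This expresses $Q_h^{a,p}$ as a fixed linear function of $Q'^{\,a,p}_{h'}$. Setting $p=p^o$ and conjugating does the same for keys. Since $a,b$ were arbitrary,

$$Q^{a,p}=\Lambda_a^QQ'^{\,a,p},\qquad K^{a,p}=\Lambda_a^KK'^{\,a,p}\qquad\text{for all }a,p.\tag{20}$$

If (7) or (8) failed, there would be prompts of growing lengths on which the error stayed above a positive constant. Lemma 3(a,b) would give limiting profiles violating the equality of spectra or (20). □

*Proof of Corollary 6.* For almost all weights, the stacked query and key matrices of each layer have real column rank $d$. If $2mG\ge d$, the key matrices alone do. Applying a left inverse to (8) gives the residual statement.

The translated entries are uniformly bounded. Their error at position $r$ is at most some $\eta_r$, where $\eta_r\to0$ independently of the prompt. Put $\bar\eta_T=T^{-1}\sum_{r\le T}\eta_r$, which also tends to zero.

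By induction over layers, the true run and the run from $\Phi(w)$ stay in a compact set independent of $w$ and $v$. At a position $t>T$, equation (1) therefore bounds their difference by

$$\|\Delta y_{h,t}\|\le C\Big(\|\Delta Q_{h,t}\|+\frac1t\sum_{r\le t}\big(\|\Delta K_{h,r}\|+\|\Delta V_{h,r}\|\big)\Big).$$

Positions $r\le T$ contribute $O(\bar\eta_T)$. The other terms are bounded by a constant times the largest lower-layer error after position $T$. Induction over layers gives $\sup_{t>T}\|\Delta y_t\|=O(\bar\eta_T)$, and (9) follows. □

## E PROOF OF THE MINIMUM CACHE WIDTH

**Lemma 11** (Recovery of a pair of entries). *Under the hypotheses of Theorem 5, the keys and values of $\mathfrak M$ at $(o_1,p')$ and $(o_2,p')$ are a function of those of $\mathfrak M'$ at the same two arguments. The function does not depend on $p'$.*

*Proof.* The keys are given by (20). Let $(b,o)$ be either ordering of $(o_1,o_2)$. In (18), take the class of $(h,b)$ and set $p=p^o$. Its only term from $\mathfrak M$ is a fixed positive multiple of $\lambda_h(a)\cdot(V_h^{b,p'}-y_h^o)$. Every other term is a fixed function of a key and value of $\mathfrak M'$ at $(b,p')$ or $(o,p')$. Varying $a$ and using (R3) determines $V_h^{b,p'}$. □

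**Lemma 12** (An open set of limiting activations). *If $\mathfrak M$ is regular, there are a nonempty open set $U\subset Y^2$ and a continuous map $U\to\Pi$ that is a right inverse of $p\mapsto(y^{o_1,p},y^{o_2,p})$.*

*Proof.* Take $o=o_1$ and use (12)–(13) at $p=p^o$ and $(\tau,\psi)=(1,0)$. There $\mathsf A=0$ and $J_h(o,\cdot,\cdot)=0$, and the integral is $O(1-\sigma_0)$. As $\sigma_0\to1$, the variation of the pair tends to

$$\Big(E_{z_h(q_h(a),k_h(b))}(-\theta_0)\;v_h(b)\big/Z_h(q_h(a))\Big)_{h\in\mathcal H,\ a\in\{o_1,o_2\}}.\tag{21}$$

Suppose a linear functional $(\ell_{h,a})$ annihilates (21) for all $b\ne o$ and all $\theta_0$. By (R2) and Lemma 10(a), $\ell_{h,a}\cdot v_h(b)=0$ for all $h,a,b$. Then (R3) gives $\ell=0$. Thus the vectors (21) span $Y^2$.

Choose $n=\dim Y^2$ substitutions, at times below $1$, whose variations are independent. Replace their point masses by nonnegative continuous bumps narrow enough to preserve independence. Giving the bumps amplitudes $\alpha\in[0,\alpha_0]^n$, with $\alpha_0$ small, defines an affine family of profiles. By Lemma 9, the activation pair is analytic in $\alpha$. Its derivative is invertible at zero, and hence at nearby interior points. Apply the inverse function theorem at one of them. □

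*Proof of Theorem 7.* The bound on heads follows from the injection in Theorem 5, and $\mathfrak M$ attains it.

For the upper bound on width, use $\mathfrak M$ itself. Store nothing for the first layer. For each later layer, store its normalized input or its keys and values, whichever is shorter.

For the lower bound, let $C_a(y)$ list the keys and values of layers $2,\dots,L$ at token $a$. We first show that, for almost all weights, $C_a$ has rank at least $D$ on a dense open subset of $Y$. Set the feed-forward outputs, biases and $e_a$ to zero, and the gains to one. At $y=0$ the Jacobian is block triangular. Its diagonal blocks are $\epsilon^{-1/2}W_{\mathrm{KV},l}\,O_{l-1}$, where $W_{\mathrm{KV},l}$ is $d_{\mathrm{KV}}\times d$ and $O_{l-1}$ is $d\times Hs$. The width inequality lets each block have rank $\min\{d,d_{\mathrm{KV}}\}$. Analyticity in the weights, and then in $y$, proves the claim.

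Choose a point of the set $U$ in Lemma 12 at which $C_{o_1}$ and $C_{o_2}$ both have rank at least $D$. Through it there is an embedded open $2D$-dimensional disc on which $(C_{o_1},C_{o_2})$ is injective.

Suppose an implementation admits width $W$. Map the disc to profiles by Lemma 12, and then to

$$\big(\mathrm{enc}_{o_1}(y'^{\,o_1,p}),\ \mathrm{enc}_{o_2}(y'^{\,o_2,p})\big)\in\mathbb R^{2W}.$$

This map is continuous. Both activations are limits of prompt activations by Lemma 3, so (10) applies to them. The two codes therefore determine the implementation's two entries. By Lemma 11, they determine $(C_{o_1},C_{o_2})$ and hence the point of the disc. We have a continuous injection from an open $2D$-dimensional disc into $\mathbb R^{2W}$. Invariance of domain, used in the same way by Anonymous (2027), gives $W\ge D$. □

## F PROOF OF STABILITY

Suppose members $\mathfrak M'_n$ have errors tending to zero at lengths $T_n\to\infty$. Pass to a subsequence whose indices converge, with limit member $\mathfrak M'_*$. Their maps converge locally uniformly. For any $a$ and $p$, Lemma 3(a) supplies prompts of lengths $T_n$ that end in $a$ and converge to $p$. Lemma 3(b) shows that the outputs of $\mathfrak M$ and $\mathfrak M'_*$ agree at $(a,p)$. Thus $\mathfrak M'_*$ implements $\mathfrak M$.

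If Theorem 8(ii) failed, such a sequence would exist, and $\mathfrak M'_*$ would contradict Theorem 7.

If (i) failed for some $\delta$, choose counterexamples $\mathfrak M'_n$ for $\varepsilon=1/n$ and $T_0=n$. Use the linear maps (20) of their limit $\mathfrak M'_*$. Along the subsequence, these maps have error above $\delta$ for $\mathfrak M'_n$ on some prompt of length at least $n$. Pass to a further subsequence with a fixed last token and a limiting profile. Lemma 3(b) then contradicts (20). □

## G BOUNDARY CASES

**The matching can depend on the token.** Replace a last-layer head $h$ of a regular decoder by two copies, and split the vocabulary into two nonempty parts. Give copy $i$ the true query on part $i$ and the zero query elsewhere. Let the output read the copy with the true query. The output is unchanged on every prompt. By (R1) and (R2), no single head satisfies (7) for $h$ and all tokens $a$.

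**Smoothness cannot replace analyticity.** Take a regular decoder with at least two layers, and again duplicate a last-layer head $h$. By Lemma 12, a first-layer output at token $o_1$ takes two different values on suitable profiles. Choose a smooth function $\chi$ of that output which equals $1$ near the first value and $0$ near the second. Use the output $\chi F^{(1)}+(1-\chi)F^{(2)}$, where $F^{(i)}$ reads copy $i$.

Now perturb the first copy's query near the second value, and the second copy's query near the first. Each copy is perturbed only where its weight is zero, so the output is unchanged on every prompt. Neither copy satisfies (7) for $h$ and $a=o_1$, and (R2) excludes the other heads. Theorem 5(i) therefore fails for infinitely differentiable implementations.
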